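# Limits of iterative algorithms for common elements as functions of the weights, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Mann-type process which averages finitely many forward-backward steps is known to converge weakly to a common element of a fixed point set and several zero point sets, whenever one exists. We determine how this element can depend on the weights, which are constant along the iteration and range over a compact convex set of positive weight vectors. One semicontinuity condition is necessary and, after enlarging the Hilbert space, sufficient for two bounded maps to be the weak limit and the limiting squared distance from it. Consequently, the sets of weights giving strong convergence are exactly the $G_\delta$ sets. The limit maps with finite-dimensional range are exactly those whose coordinates are differences of bounded semicontinuous functions, so the limit can be discontinuous at almost every weight. In contrast, for gradients and subdifferentials of convex functions, the limit has a square integrable derivative along every segment of weights, with a dimension-free bound. For two functions, this regularity is optimal up to nonexpansive images. For metric projections, the limit is Lipschitz in the weights.

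**AMS Subject Classification:** 47H05; 47H09; 47J25; 26A21; 90C25.

**Keywords:** Mann-type process, inverse strongly monotone mapping, weak limit, strong convergence, semicontinuous function, common minimizer

## 1 Introduction and preliminaries

In what follows, $H$ and $H_0$ are real Hilbert spaces and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection, $\rightharpoonup$ for weak convergence, $|\cdot|$ for the Euclidean norm, and $e_1,\dots,e_K$ for the standard basis of $\mathbb R^K$, where $K\ge2$.

For $\mu>0$, a mapping $A$ is *$\mu$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$$
on its domain. For $\kappa\in[0,1)$, a mapping $S:C\to C$ is a *$\kappa$-strict pseudocontraction* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2,\quad\forall x,y\in C.$$

We fix a nonempty compact convex set of weights
$$\Gamma\subset\Big\{\gamma\in\mathbb R^K:\ \gamma_m>0,\ \sum_{m=1}^K\gamma_m=1\Big\}.$$
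When $K=2$, we identify $\gamma$ with $\gamma_1$, so that $\Gamma$ is a compact interval in $(0,1)$.

In 2012, Zhang [1, Theorem 2.2] extended results of Takahashi and Toyoda [2] and of Tada and Takahashi [3]. For constant weights, his theorem and its proof give the following.

**Theorem 1.1.** *Let $S:C\to C$ be a $\kappa$-strict pseudocontraction. For $1\le m\le K$, let $A_m:C\to H$ be $\mu_m$-inverse strongly monotone and let $M_m$ be maximal monotone with domain in $C$. Assume that*
$$\mathcal F:=F(S)\cap\bigcap_{m=1}^K(A_m+M_m)^{-1}(0)\ne\emptyset,$$
*where $F(S)$ is the fixed point set of $S$. Given $x_0\in C$ and $\gamma\in\Gamma$, define $x_n=x_n(\gamma)$ by*
$$\begin{cases}y_n=\sum_{m=1}^K\gamma_m(I+r_{n,m}M_m)^{-1}(x_n-r_{n,m}A_mx_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_ny_n+(1-\beta_n)Sy_n\big),\quad n\ge0,\end{cases}\tag{1.1}$$
*where $\alpha_n,\beta_n\in(0,1)$ and*

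(a) $0<\inf_nr_{n,m}\le b_m:=\sup_nr_{n,m}<2\mu_m$;

(b) $\kappa\le\inf_n\beta_n\le\sup_n\beta_n<1$ *and* $0<\inf_n\alpha_n\le\sup_n\alpha_n<1$.

*Then $\{\|x_n-z\|\}$ is nonincreasing for every $z\in\mathcal F$, and $x_n\rightharpoonup\bar x(\gamma):=\lim_nP_{\mathcal F}x_n$.*

The formula for $\bar x(\gamma)$ involves the whole orbit. It does not say which common element is selected, or whether nearby weights select nearby elements. Nor does the theorem say for which weights the convergence is strong. To treat both questions, we keep all other data fixed and put
$$\bar\rho(\gamma)=\lim_{n\to\infty}\|x_n(\gamma)-\bar x(\gamma)\|^2.$$
We call $\bar x:\Gamma\to H$ the *limit map*. Convergence is strong exactly when $\bar\rho(\gamma)=0$.

If $\mathcal F$ is affine, then $\bar x(\gamma)=P_{\mathcal F}x_0$ for all $\gamma$; see [4, Chapter 5]. That strong convergence can fail for processes of this type was shown by Genel and Lindenstrauss [5], Güler [6], Hundal [7], and Bauschke, Matoušková and Reich [8]. Recent examples are given in [9-11]. For sets with empty intersection, Cominetti, Roshchina and Williamson [12] found irregular behavior of cyclic projections as the relaxation parameter tends to zero. To our knowledge, the possible dependence of $\bar x$ and $\bar\rho$ on the weights has not been determined. It is described by the following condition.

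**Definition 1.2.** A pair of bounded maps $\varphi:\Gamma\to H_0$ and $\rho:\Gamma\to[0,\infty)$ is *admissible* if, for every $\gamma\in\Gamma$ and $\varepsilon>0$, there is a neighborhood $U$ of $\gamma$ in $\Gamma$ such that
$$\|\varphi(\gamma')-z\|^2+\rho(\gamma')\le\|\varphi(\gamma)-z\|^2+\rho(\gamma)+\varepsilon,\quad\forall\gamma'\in U,\ z\in\varphi(\Gamma).\tag{1.2}$$

In this article, we prove that $(\bar x,\bar\rho)$ is always admissible and that every admissible pair occurs in a suitable infinite-dimensional space containing $H_0$ (Theorem 2.1). For example, there are two operators and a starting point for which (1.1) converges strongly precisely when the weight is irrational. We then show that gradients and subdifferentials of convex functions force Sobolev regularity of $\bar x$ (Theorem 2.4). Section 3 shows that this is sharp for two functions and improves it to a Lipschitz bound for projections.

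Three ingredients come from earlier work. Prescribing an orbit and then extending the mapping goes back to [5]. Slow motion along a curve of unit vectors with Gaussian inner products is used by Bauschke and Tung [9,10]. Here a surface of this kind steers a continuum of orbits from one starting point to prescribed limits. Comparing two gradient trajectories through function values is a standard device in error analysis; see, for example, [13].

The proofs rely on the following lemmas.

**Lemma 1.3.** [14] *If $S$ is a $\kappa$-strict pseudocontraction and $\kappa\le\beta<1$, then $\beta I+(1-\beta)S$ is nonexpansive and has the same fixed points as $S$.*

A mapping $A$ is $\mu$-inverse strongly monotone exactly when $I-2\mu A$ is nonexpansive. The Kirszbraun-Valentine theorem [15] and the demiclosedness principle [4] therefore give the next lemma.

**Lemma 1.4.** *A $\mu$-inverse strongly monotone mapping from any subset of $H$ into $H$ has a $\mu$-inverse strongly monotone extension $A:H\to H$. If $x_n\rightharpoonup x$ and $Ax_n\to0$, then $Ax=0$.*

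**Lemma 1.5.** [4, Chapters 12 and 18] *Let $g$ be proper, convex and lower semicontinuous. Its envelope $f(x)=\min_z\{g(z)+\frac12\|x-z\|^2\}$ is convex and has the same minimizers as $g$. Moreover, $\nabla f=I-\operatorname{prox}_g$ is $1$-inverse strongly monotone, where $\operatorname{prox}_g=(I+\partial g)^{-1}$. Conversely, every convex function on $H$ with nonexpansive gradient is such an envelope.*

Below, a map on $\Gamma$ is *smooth* if it extends to a $C^\infty$ map near $\Gamma$.

**Lemma 1.6.** *Let $(\varphi,\rho)$ be admissible and let $D$ be the convex hull of $\varphi(\Gamma)$. There are uniformly bounded smooth maps $v_k:\Gamma\to D$ and $q_k:\Gamma\to\mathbb R$, $k\ge0$, such that*

(a) *$v_0$ and $q_0$ are constant, and $q_k\ge\|v_k\|^2$ for all $k$;*

(b) *$q_{k+1}-2\langle v_{k+1},z\rangle\le q_k-2\langle v_k,z\rangle$ for all $z\in D$;*

(c) *$\|v_k-\varphi\|\to0$ and $q_k\to\|\varphi\|^2+\rho$ pointwise on $\Gamma$.*

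**Proof.** Put $\Phi(\gamma,z)=\|\varphi(\gamma)-z\|^2+\rho(\gamma)$. Since $\Phi(\gamma',\cdot)-\Phi(\gamma,\cdot)$ is affine, (1.2) holds for all $z\in D$. We construct
$$\Phi_k(\gamma,z)=q_k(\gamma)-2\langle v_k(\gamma),z\rangle+\|z\|^2$$
with $\Phi_k\ge\Phi+4^{-k}$ on $\Gamma\times D$. To start, take any $v_0\in D$ and a large constant $q_0$.

Given $\Phi_k$, let $\varepsilon=4^{-k-1}$. By (1.2), continuity and compactness, $\Gamma$ is covered by finitely many open balls $U_i$, with centers $\gamma^i\in\Gamma$ and radii at most $\varepsilon$, such that
$$\Phi(\gamma,z)\le\Phi(\gamma^i,z)+\varepsilon,\qquad\Phi_k(\gamma^i,z)\le\Phi_k(\gamma,z)+\varepsilon$$
for $\gamma\in U_i\cap\Gamma$ and $z\in D$. Take a subordinate smooth partition of unity $\{\psi_i\}$ and set
$$\Phi_{k+1}(\gamma,z)=\sum_i\psi_i(\gamma)\Phi(\gamma^i,z)+2\varepsilon.$$
This has the required form, with $v_{k+1}=\sum_i\psi_i\varphi(\gamma^i)$, and $\Phi+\varepsilon\le\Phi_{k+1}\le\Phi_k$. We obtain (b) and uniform boundedness. Also, $q_k-\|v_k\|^2=\Phi_k(\cdot,v_k)\ge0$, which gives (a).

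Fix $\gamma$. As the radii tend to zero, (1.2) shows that $\Phi_k(\gamma,\cdot)-\Phi(\gamma,\cdot)\to0$ uniformly on $D$. The values of this function at $\varphi(\gamma)$ and $v_k(\gamma)$ differ by $2\|v_k(\gamma)-\varphi(\gamma)\|^2$. Thus $v_k(\gamma)\to\varphi(\gamma)$, and (c) follows. □

## 2 Main results

The converse part of our main theorem needs only the process
$$x_{n+1}=x_n-\sum_{m=1}^K\gamma_mA_mx_n,\quad n\ge0,\tag{2.1}$$
with $\mu$-inverse strongly monotone mappings $A_m:H\to H$. Given $\alpha\in(0,1)$ and $r>0$, this is a case of Theorem 1.1 whenever $\mu\ge1/(1-\alpha)$. Indeed, take $C=H$, $S=I$, $M_m=0$, $\alpha_n=\alpha$, $r_{n,m}=r$, and the $r$-inverse strongly monotone mappings $A_m/((1-\alpha)r)$.

**Theorem 2.1.** (a) *Under the assumptions of Theorem 1.1, the pair $(\bar x,\bar\rho)$ is admissible.*

(b) *Let $\varphi:\Gamma\to H_0$ and $\rho:\Gamma\to[0,\infty)$ form an admissible pair, and let $\mu>0$. In $H=L^2(\mathbb R^{K+1})\oplus H_0$ there are a point $x_0$ and $\mu$-inverse strongly monotone mappings $A_1,\dots,A_K:H\to H$ with a common zero such that (2.1) satisfies*
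$$x_n(\gamma)\rightharpoonup\varphi(\gamma),\qquad\|x_n(\gamma)-\varphi(\gamma)\|^2\to\rho(\gamma),\quad\forall\gamma\in\Gamma.$$

**Proof.** (a) Weak convergence shows that, for $z\in\mathcal F$, the sequence $\|x_n(\gamma)-z\|^2$ decreases to
$$\Phi(\gamma,z):=\|\bar x(\gamma)-z\|^2+\bar\rho(\gamma).$$
In particular, $\Phi(\gamma,z)\le\|x_0-z\|^2$, so $\bar x$ and $\bar\rho$ are bounded. The closed convex hull $B$ of $\bar x(\Gamma)$ is therefore a weakly compact subset of $\mathcal F$.

Fix $\gamma$ and $\varepsilon>0$. The functions $z\mapsto\|x_n(\gamma)-z\|^2-\Phi(\gamma,z)$ are affine and weakly continuous, and they decrease to zero on $B$. By Dini's theorem, one of them, with index $n$, is at most $\varepsilon/2$ on $B$. The map $x_n(\cdot)$ is continuous, since all mappings in (1.1) are Lipschitz. For $\gamma'$ near $\gamma$ and all $z\in B$, it follows that
$$\Phi(\gamma',z)\le\|x_n(\gamma')-z\|^2\le\|x_n(\gamma)-z\|^2+\varepsilon/2\le\Phi(\gamma,z)+\varepsilon.$$

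(b) We prescribe all the orbits first and then define the operators on them. The construction uses an integer $N\ge3$, a number $\delta\in(0,1]$ and times $t_k$, to be chosen in that order. The letter $c$ denotes constants independent of these choices.

*Step 1. The orbits.* Let $v_k,q_k$ be given by Lemma 1.6. We require that
$$t_0\ge\max\{N+3,\delta^{-12}\},\qquad t_{k+1}\ge2t_k,$$
and that $\log t_k$ bound the first derivatives of $v_k,q_k,v_{k+1},q_{k+1}$ on $\Gamma$. Fix a smooth nondecreasing function $\chi$ which is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. On $[N,\infty)\times\Gamma$, put
$$(v,q)=(v_0,q_0)+\sum_{k\ge0}\chi(t/t_k)\,(v_{k+1}-v_k,\ q_{k+1}-q_k).$$
On $[t_k,t_{k+1}]$ this is a convex combination of $(v_k,q_k)$ and $(v_{k+1},q_{k+1})$. Hence $v\in D$ and $q\ge\|v\|^2$. Define
$$s=\Big(q-\|v\|^2+\frac1{\log t}\Big)^{1/2},\qquad w=(s,v).$$
Writing a dot for $\partial_t$, we get from Lemma 1.6(b) that
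$$s\dot s+\langle\dot v,v-z\rangle=\tfrac12\big(\dot q-2\langle\dot v,z\rangle\big)-\frac1{2t\log^2t}\le-\frac1{2t\log^2t},\quad\forall z\in D.\tag{2.2}$$

For $\zeta\in\mathbb R^{K+1}$, let $u(\zeta)\in L^2(\mathbb R^{K+1})$ be the function $\exp(-|\cdot-\zeta|^2)$, normalized to have norm one. The map $u$ is smooth, its derivatives of each order are bounded, $u(\zeta)\rightharpoonup0$ as $|\zeta|\to\infty$, and
$$\langle u(\zeta),u(\zeta')\rangle=e^{-|\zeta-\zeta'|^2/2}.\tag{2.3}$$
Put
$$\omega=t^{1/3},\qquad\Lambda=\delta t^{1/6},\qquad\zeta=(\omega,\Lambda\gamma),\qquad\xi_m=(\dot\omega,\dot\Lambda e_m),$$
and define the following maps into $H$:
$$X=(s\,u(\zeta),\ v),\qquad V_m=(\dot s\,u(\zeta)+s\,Du(\zeta)\xi_m,\ \dot v),$$
$$Z=X(t+1,\gamma)-X(t,\gamma)-\dot X(t,\gamma),\qquad W_m=V_m+Z.$$
Since $\sum_m\gamma_m\xi_m=\dot\zeta$, we have $\sum_m\gamma_mV_m=\dot X$. Thus
$$X(t,\gamma)+\sum_m\gamma_mW_m(t,\gamma)=X(t+1,\gamma).\tag{2.4}$$

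*Step 2. Estimates of differences.* For $0\le i\le3$, the choice of $t_k$ gives
$$\|\partial_t^i(v,q)\|\le ct^{-i},\qquad\|\partial_\gamma\partial_t^i(v,q)\|\le ct^{-i}\log t.$$
As $s^2\ge1/\log t$, the chain rule bounds both $\partial_t^iw$ and $\partial_\gamma\partial_t^iw$ by $ct^{-i}\log^5t$. For $t\le t_0$ the map $w$ does not depend on $\gamma$, while for $t\ge t_0$ we have $\Lambda\ge t^{1/12}$. Therefore
$$\|w\|\le c,\qquad\|\partial_t^iw\|\le ct^{-i+1/20},\qquad\|\partial_\gamma\partial_t^iw\|\le c\Lambda t^{-i-1/20}.\tag{2.5}$$
We also have $|\partial_t^i\zeta|\le ct^{-2i/3}$ for $1\le i\le3$, and $\|\partial_\gamma\partial_t^i\zeta\|\le c\Lambda t^{-i}$ for $0\le i\le3$.

Say that a map $g$ has *order* $a\ge0$ if
$$\|g\|\le ct^{-a},\qquad\|\dot g\|\le ct^{-a-2/3},\qquad\|\partial_\gamma g\|\le c\Lambda t^{-a}.\tag{2.6}$$
By the product and chain rules, $X$, $V_m$ and $\ddot X$ have orders $0$, $2/3$ and $4/3$, respectively. Since $Z=\int_0^1(1-\tau)\ddot X(t+\tau,\gamma)\,d\tau$, the map $Z$ also has order $4/3$.

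Take two points $(t,\gamma)$ and $(t',\gamma')$ with $t\le t'$. In the rest of this proof a prime means evaluation at the second point, and
$$[g]=g-g',\qquad\ell=\min\{1,|[\zeta]|\}.$$
Since $\dot\Lambda\le\dot\omega$, we have
$$\Lambda|\gamma-\gamma'|\le|\Lambda\gamma-\Lambda'\gamma'|+\Lambda'-\Lambda\le2|[\zeta]|.$$
Integrate first from $(t,\gamma)$ to $(t,\gamma')$ and then to $(t',\gamma')$. The last two bounds in (2.6) give $\|[g]\|\le ct^{-a}|[\zeta]|$, and all three together give $\|[g]\|\le ct^{-a}\ell$. Hence
$$\|[X]\|\le c\ell,\qquad\|[W_m]\|\le ct^{-2/3}\ell,\qquad\|[Z]\|\le ct^{-4/3}\ell.\tag{2.7}$$
The same integration, with (2.5) and $|\ddot\Lambda|\le t^{-11/6}$, gives
$$\|[w]\|\le c|[\zeta]|,\qquad\|[\dot w]\|\le ct^{-21/20}|[\zeta]|,\qquad|[\dot\Lambda]|\le ct^{-7/6}|[\zeta]|.\tag{2.8}$$

*Step 3. Inverse strong monotonicity.* Put $\theta=e^{-|[\zeta]|^2/2}$. Differentiating (2.3) gives
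$$\langle Du(\zeta)\xi,u(\zeta')\rangle=-\theta\langle\xi,[\zeta]\rangle,\qquad\langle Du(\zeta)\xi,u(\zeta)\rangle=0.$$
Expanding the inner product, we obtain the identity
$$\begin{aligned}\langle[V_m],[X]\rangle={}&(1-\theta)\big(s\dot s+\langle\dot v,v-v'\rangle+s'\dot s'+\langle\dot v',v'-v\rangle\big)\\&+\theta\big(\langle[\dot w],[w]\rangle+ss'\langle[\xi_m],[\zeta]\rangle\big).\end{aligned}$$
As $v,v'\in D$, (2.2) shows that the factor multiplying $1-\theta$ is at most $-1/(2t\log^2t)$. Concavity of $\omega$ gives $[\dot\omega][\omega]\le0$. By (2.8), the factor multiplying $\theta$ is then at most $ct^{-21/20}|[\zeta]|^2$. Notice that $1-\theta\ge\ell^2/3$ and $\theta|[\zeta]|^2\le\ell^2$. Together with (2.7), this yields
$$\langle[W_m],[X]\rangle+\mu\|[W_m]\|^2\le\Big(-\frac1{6t\log^2t}+ct^{-21/20}+c(1+\mu)t^{-4/3}\Big)\ell^2.$$
We now fix $N$ so large that, for all $t\ge N$,
$$\langle[W_m],[X]\rangle+\mu\|[W_m]\|^2\le-\frac{\ell^2}{7t\log^2t}.\tag{2.9}$$

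*Step 4. A common starting point.* The first iterate of (2.1) is affine in $\gamma$, so a correction is needed at the start. Fix $\gamma^0\in\Gamma$ and restrict attention to
$$\Xi=\{(N,\gamma^0)\}\cup\{(N+n,\gamma):n=1,2,\dots,\ \gamma\in\Gamma\}.$$
Constants $c_N$ may depend on $N$ and $\mu$, but not on $\delta$ or the $t_k$.

Since $N+1<t_0$, the formula for $X(N+1,\gamma)$ makes sense for all $\gamma\in\mathbb R^K$. Its first and second derivatives in $\gamma$ are bounded by $c_N\delta$ and $c_N\delta^2$. Let $Y$ be its first-order Taylor polynomial at $\gamma^0$, and put $\pi=Y-X(N+1,\cdot)$. On $\Gamma$, both $\pi$ and its derivative are bounded by $c_N\delta^2$. Define
$$(\tilde X,\tilde W_m)=\begin{cases}(X,\ Y(e_m)-X),&t=N,\\(X+\pi,\ W_m-\pi),&t=N+1,\\(X,\ W_m),&t\ge N+2.\end{cases}$$
At $(N,\gamma^0)$, the change $\tilde W_m-W_m=Y(e_m)-Y(\gamma^0)-(V_m-\dot X)$ has norm at most $c_N\delta$.

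For any two points of $\Xi$, these corrections change $[X]$ and $[W_m]$ by at most $c_N\delta\ell$. To see this, suppose first that $t=t'=N+1$. Then $\ell\ge\delta|\gamma-\gamma'|/2$, while the change is at most $c_N\delta^2|\gamma-\gamma'|$. If $t\le N+1$ and $t'>t$, then $\ell$ is bounded below by a positive number depending only on $N$, while the change is at most $c_N\delta$. In all other cases there is no change.

By (2.7), the left side of (2.9) thus changes by at most $c_N\delta\ell^2$, and only when $t\le N+1$. Choose $\delta$ small enough for the right side of (2.9) to absorb this error, and then choose the $t_k$ as in Step 1. For all pairs of points of $\Xi$, we get
$$\langle[\tilde W_m],[\tilde X]\rangle+\mu\|[\tilde W_m]\|^2\le0.$$
Hence $A_m\tilde X:=-\tilde W_m$ is a well-defined $\mu$-inverse strongly monotone mapping on $\tilde X(\Xi)$. Extend it to $H$ by Lemma 1.4.

Start (2.1) at $x_0=X(N,\gamma^0)$. Then $x_1(\gamma)=\sum_m\gamma_mY(e_m)=Y(\gamma)=\tilde X(N+1,\gamma)$, and (2.4) gives
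$$x_n(\gamma)=X(N+n,\gamma),\quad n\ge2.$$
As $t\to\infty$, Lemma 1.6(c) gives $v\to\varphi(\gamma)$ and $s^2\to\rho(\gamma)$, while the unit vectors $u(\zeta)$ tend weakly to zero. This proves both limit assertions. Finally, $\|A_mx_n\|\le c(N+n)^{-2/3}$ for $n\ge2$, so $\varphi(\gamma)$ is a common zero by Lemma 1.4. □

Theorem 2.1 settles the question of strong convergence.

**Corollary 2.2.** *A set $\Omega\subset\Gamma$ is the set of weights for which some process as in Theorem 1.1 converges strongly if and only if $\Omega$ is a $G_\delta$ set. Every limit map is norm continuous at each weight of strong convergence, and also at each point of a dense $G_\delta$ subset of $\Gamma$. Conversely, every continuous map $\Gamma\to H_0$ is the limit map of a process, in a larger space, which converges strongly for all $\gamma\in\Gamma$.*

**Proof.** Taking $z=\bar x(\gamma)$ in (1.2), we get
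$$\limsup_{\gamma'\to\gamma}\big(\|\bar x(\gamma')-\bar x(\gamma)\|^2+\bar\rho(\gamma')\big)\le\bar\rho(\gamma).$$
Thus $\bar\rho$ is upper semicontinuous, and its zero set is a $G_\delta$ set. The same inequality shows that $\bar x$ is continuous wherever $\bar\rho$ is. This includes the zeros of $\bar\rho$ and, by Baire's theorem, a dense $G_\delta$ set.

If $\Gamma\setminus\Omega=\bigcup_{i\ge1}B_i$ with $B_i$ closed, apply Theorem 2.1(b) to $\varphi=0$ and the upper semicontinuous function $\rho=\sum_i2^{-i}\mathbf 1_{B_i}$. For the last assertion, observe that $(\varphi,0)$ is admissible when $\varphi$ is continuous. □

For maps with finite-dimensional range, the answer is a classical subclass of the first Baire class; see [16] for its role in Banach space theory.

**Corollary 2.3.** *A map $\varphi:\Gamma\to\mathbb R^d$ is the limit map of a process as in Theorem 1.1, in some Hilbert space containing $\mathbb R^d$, if and only if each coordinate of $\varphi$ is a difference of two bounded upper semicontinuous functions.*

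**Proof.** Such differences form a vector space $\mathcal D$ containing the constants. Suppose that $(\varphi,\rho)$ is admissible. For $z\in\varphi(\Gamma)$, the function $\|\varphi-z\|^2+\rho$ is bounded and upper semicontinuous. Subtracting two such functions gives $\langle\varphi,z-z'\rangle\in\mathcal D$ for $z,z'\in\varphi(\Gamma)$. If $a$ is orthogonal to all these vectors $z-z'$, then $\langle\varphi,a\rangle$ is constant. Hence every coordinate lies in $\mathcal D$.

Conversely, let $\varphi_i=f_i-g_i$ with $f_i,g_i$ bounded and upper semicontinuous, and let $|\varphi|\le R$. Put $\rho=2R\sum_i(f_i+g_i)-|\varphi|^2+c$, with $c$ so large that $\rho\ge0$. Then
$$|\varphi-z|^2+\rho=2\sum_i\big((R-z_i)f_i+(R+z_i)g_i\big)+|z|^2+c.$$
For $z\in\varphi(\Gamma)$, the coefficients $R\pm z_i$ lie in $[0,2R]$, so (1.2) holds. Both implications now follow from Theorem 2.1. □

**Remark 2.1.** Let $K=2$ and let $\Gamma$ have positive length. In Corollary 2.2 we may take $\Omega$ to be the set of irrational weights, or a single weight. Next, let $B_i\subset\Gamma$ be closed nowhere dense sets whose union has full measure. By Corollary 2.3, $\sum_i2^{-i}\mathbf 1_{B_i}$ is a limit map. It is positive almost everywhere and vanishes on a dense set, so it is discontinuous at almost every weight.

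We now show that convex potentials exclude such discontinuities, whatever the strict pseudocontraction $S$ may be.

**Theorem 2.4.** *In Theorem 1.1, suppose that $M_m=\partial g_m$ and $A_m=\nabla h_m|_C$ for each $m$. Here $g_m$ is proper, convex and lower semicontinuous, and $h_m:H\to\mathbb R$ is convex with a $\mu_m$-inverse strongly monotone gradient on $H$. Put $d_0=\operatorname{dist}(x_0,\mathcal F)$. Then there is a map $\Psi:\Gamma\to\mathbb R^K$ with $|\Psi|\le Ld_0^2$ such that*
$$\|\bar x(\gamma)-\bar x(\gamma')\|^2\le\langle\Psi(\gamma)-\Psi(\gamma'),\gamma-\gamma'\rangle,\quad\forall\gamma,\gamma'\in\Gamma,\tag{2.10}$$
*where $L$ depends only on $\Gamma$ and the ratios $b_m/\mu_m$. In particular, $\bar x$ is Hölder continuous with exponent $1/2$. On every segment in $\Gamma$, parametrized by arc length $\tau$, it is absolutely continuous and*
$$\int\Big\|\frac{d\bar x}{d\tau}\Big\|^2d\tau\le2Ld_0^2.\tag{2.11}$$

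**Proof.** Put $p=P_{\mathcal F}x_0$ and $\nu=\min\{1,\min_m\mu_m/b_m\}>1/2$. Let $j>0$ be the smallest coordinate occurring in $\Gamma$. Constants $c$ now depend only on $K$, $j$ and $\nu$.

First, consider a convex function $f\ge0$ with $f(p)=0$ and a $\nu$-inverse strongly monotone gradient. Set
$$Q_f(x,x')=\|x-x'\|^2-\|(I-\nabla f)x-(I-\nabla f)x'\|^2.$$
Then
$$Q_f(x,x')\ge(2-1/\nu)\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge(2\nu-1)\|\nabla f(x)-\nabla f(x')\|^2.$$
By convexity, $f(x)-f(x')$ lies between $\langle\nabla f(x'),x-x'\rangle$ and $\langle\nabla f(x),x-x'\rangle$. Hence $f(x)\le cQ_f(x,p)$ and
$$\big|\langle\nabla f(x)+\nabla f(x'),x-x'\rangle-2(f(x)-f(x'))\big|\le cQ_f(x,x').$$

Fix $n$ and $m$, and write $r=r_{n,m}$. Let
$$f=r\big(h_m-h_m(p)-\langle\nabla h_m(p),\cdot-p\rangle\big),$$
and let $\hat f$ be the envelope of $r\big(g_m-g_m(p)+\langle\nabla h_m(p),\cdot-p\rangle\big)$. Since $-\nabla h_m(p)\in\partial g_m(p)$, both $f$ and $\hat f$ are of the type just considered. The $m$th forward-backward step equals $T_m=(I-\nabla\hat f)(I-\nabla f)$. With $\hat x=x-\nabla f(x)$, put
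$$G_mx=x-T_mx=\nabla f(x)+\nabla\hat f(\hat x),\qquad E_m(x)=f(x)+\hat f(\hat x),$$
$$Q_m(x,x')=\|x-x'\|^2-\|T_mx-T_mx'\|^2=Q_f(x,x')+Q_{\hat f}(\hat x,\hat x').$$
The preceding estimates give
$$\|G_mx-G_mx'\|^2\le cQ_m(x,x'),\qquad0\le E_m(x)\le cQ_m(x,p).\tag{2.12}$$

Write $\mathcal Q=\sum_mQ_m(x,x')$ and $\mathcal R=\sum_m(Q_m(x,p)+Q_m(x',p))$. Notice that
$$\begin{aligned}\langle G_mx+G_mx',x-x'\rangle={}&\langle\nabla f(x)+\nabla f(x'),x-x'\rangle+\langle\nabla\hat f(\hat x)+\nabla\hat f(\hat x'),\hat x-\hat x'\rangle\\&+\langle\nabla\hat f(\hat x)+\nabla\hat f(\hat x'),\nabla f(x)-\nabla f(x')\rangle.\end{aligned}$$
It follows that
$$\big|\langle G_mx+G_mx',x-x'\rangle-2(E_m(x)-E_m(x'))\big|\le c\big(\mathcal Q+\sqrt{\mathcal Q\mathcal R}\big).\tag{2.13}$$

Next, let $y=\sum_m\gamma_mT_mx$, $y'=\sum_m\gamma_m'T_mx'$ and $\varepsilon=|\gamma-\gamma'|$. Since both weight vectors sum to one,
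$$y-y'=\sum_m\frac{\gamma_m+\gamma_m'}2(T_mx-T_mx')-w,\qquad w:=\sum_m\frac{\gamma_m-\gamma_m'}2(G_mx+G_mx').$$
The first sum has squared norm at most $\|x-x'\|^2-j\mathcal Q$. By (2.12), it differs from $x-x'$ by at most $c\sqrt{\mathcal Q}$, and $\|w\|\le c\varepsilon\sqrt{\mathcal R}$. Applying (2.13) to $\langle w,x-x'\rangle$ and writing $E=(E_1,\dots,E_K)$, we arrive at
$$\begin{aligned}\|y-y'\|^2\le{}&\|x-x'\|^2-2\langle E(x)-E(x'),\gamma-\gamma'\rangle\\&-j\mathcal Q+c\varepsilon\big(\mathcal Q+\sqrt{\mathcal Q\mathcal R}\big)+c\varepsilon^2\mathcal R.\end{aligned}\tag{2.14}$$
By Young's inequality, there is $\varepsilon_0=\varepsilon_0(K,j,\nu)>0$ such that the second line is at most $c\varepsilon^2\mathcal R$ whenever $\varepsilon\le\varepsilon_0$.

Restore the index $n$, and write $x_n=x_n(\gamma)$ and $x_n'=x_n(\gamma')$. Lemma 1.3 and convexity give
$$\|x_{n+1}-x_{n+1}'\|^2\le\alpha_n\|x_n-x_n'\|^2+(1-\alpha_n)\|y_n-y_n'\|^2\tag{2.15}$$
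and
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-j(1-\alpha_n)\sum_mQ_{n,m}(x_n,p).$$
Therefore $\sum_n(1-\alpha_n)\mathcal R_n\le2d_0^2/j$. By (2.12), the series $\mathcal E(\gamma)=\sum_n(1-\alpha_n)E_n(x_n(\gamma))$ converges in $\mathbb R^K$, and $|\mathcal E|\le cd_0^2$.

Insert (2.14) into (2.15), sum over $n$, and use weak lower semicontinuity of the norm. For $\varepsilon\le\varepsilon_0$, we get
$$\|\bar x(\gamma)-\bar x(\gamma')\|^2\le-2\langle\mathcal E(\gamma)-\mathcal E(\gamma'),\gamma-\gamma'\rangle+cd_0^2\varepsilon^2.$$
The left side never exceeds $4d_0^2$, so after increasing $c$ the inequality also holds for $\varepsilon>\varepsilon_0$. This is (2.10) with $\Psi(\gamma)=cd_0^2\gamma-2\mathcal E(\gamma)$. The Hölder bound follows at once.

Finally, let $\gamma^0,\dots,\gamma^l$ be a partition of a segment with unit direction $e$. Then (2.10) telescopes:
$$\sum_{i=1}^l\frac{\|\bar x(\gamma^i)-\bar x(\gamma^{i-1})\|^2}{|\gamma^i-\gamma^{i-1}|}\le\langle\Psi(\gamma^l)-\Psi(\gamma^0),e\rangle\le2Ld_0^2.$$
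Thus the piecewise affine interpolants of $\bar x$ satisfy (2.11). They converge uniformly to $\bar x$ as the mesh tends to zero, and weak compactness of their derivatives in $L^2$ gives the assertion. □

## 3 Applications

We begin with common minimizers. Let $K=2$, let $\Gamma$ have positive length, and fix $\alpha\in(0,1)$. For proper convex lower semicontinuous functions $g_1,g_2$ with a common minimizer, consider
$$x_{n+1}=\alpha x_n+(1-\alpha)\big(\gamma\operatorname{prox}_{g_1}x_n+(1-\gamma)\operatorname{prox}_{g_2}x_n\big).\tag{3.1}$$
Let $W^{1,2}(\Gamma;H)$ denote the absolutely continuous maps with square integrable derivative. To see that Theorem 2.4 is sharp, we first produce a prescribed slope on a given interval.

**Lemma 3.1.** *Let $0<\lambda\le1/20$, $a>0$, $\varepsilon>0$ and $J=[\gamma_0,\gamma_0+\varepsilon]\subset(0,1)$. There are convex functions $f_1,f_2:\mathbb R^3\to[0,\infty)$, vanishing at $0$ and having $10$-Lipschitz gradients, and a point $x_0$ with $|x_0|\le12\lambda^{-3}a\sqrt\varepsilon$, with the following property. For each $\gamma\in J$, the third coordinate of*
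$$x_{n+1}=x_n-\lambda\big(\gamma\nabla f_1(x_n)+(1-\gamma)\nabla f_2(x_n)\big)\tag{3.2}$$
*is eventually equal to $-a(\gamma-\gamma_0)$.*

**Proof.** Define nonnegative convex functions $\psi,\eta$ on $\mathbb R$ by $\psi(-1)=\eta(0)=0$ and
$$\psi'(v)=\max\{0,\min\{1+v,1\}\},\qquad\eta'(v)=\max\{-\lambda,\min\{v,\lambda\}\}.$$
Put $\beta=\lambda^2/\sqrt\varepsilon$, $\beta_1=(1-\gamma_0)\beta$ and $\beta_2=-\gamma_0\beta$. Take an integer $N\ge\max\{\lambda^{-2},\beta^2\}$. Before rescaling, we use
$$f_i(t,s,y)=N\psi\Big(1+\frac{t+\beta_is}N\Big)+\frac{\lambda^2}2\psi\Big(\frac{2(t+\eta(s-y))}\lambda\Big).$$
Both summands are convex, and their gradients have Lipschitz constants at most $2$ and $5$, respectively. Both $f_i$ vanish at $p=(-2N,0,0)$.

Start at $x_0=((N-1)(\lambda+\lambda^2),0,0)$. Write $x_n=(t_n,s_n,y_n)$, $v_n=s_n-y_n$ and $\sigma=\beta(\gamma-\gamma_0)\in[0,\lambda^2]$. The sequence $\{t_n\}$ is nonincreasing. Each step is nonexpansive by Lemma 1.5, so $|x_n-p|\le|x_0-p|\le3N$.

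The first summand has gradient $(1,\beta_i,0)$ when $t+\beta_is\ge-N$. The second has gradient $\lambda(1,s-y,y-s)$ when $t\ge0$ and $|s-y|\le\lambda$. By induction, for $n\le N$,
$$t_n=(N-1-n)(\lambda+\lambda^2),\qquad s_n+y_n=-n\lambda\sigma,\qquad v_n=-\frac\sigma{2\lambda}\big(1-(1-2\lambda^2)^n\big).$$
Indeed, these formulas give $|v_n|\le\lambda/2$, $|s_n|\le n\lambda\sigma$ and $|\beta_is_n|\le\lambda^4N$. So the stated gradients apply at $x_n$ for $n<N$. Consequently, $y_N=-a_0(\gamma-\gamma_0)$, where
$$a_0=\frac\beta2\Big(N\lambda-\frac{1-(1-2\lambda^2)^N}{2\lambda}\Big)\ge\frac{\lambda^3N}{4\sqrt\varepsilon}.$$

We claim that $t_n+\eta(v_n)\le-\lambda/2$ for all $n\ge N$. Where this holds, the second summand has zero gradient. The claim is clear for $n=N$.

As long as $t_n>-N/2$, induction gives $t_n\le t_0-n\lambda$ and $|s_n|\le n\lambda\sigma$. Hence $n\lambda\le N$ and $|\beta_is_n|\le\lambda^4N$, so the next step is $-\lambda(1,\sigma,0)$. This step preserves the two inductive bounds and decreases $t+\eta(s-y)$. Once $t_n\le-N/2$, the claim follows from $\eta(v_n)\le\lambda|v_n|\le5\lambda N\le N/4$.

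Thus $y_n=y_N$ for $n\ge N$. Put $\theta=a/a_0$, replace $f_i$ by $\theta^2f_i(p+\cdot/\theta)$, and replace $x_0$ by $\theta(x_0-p)$. These have all the required properties. □

**Theorem 3.2.** *The limit map of (3.1) belongs to $W^{1,2}(\Gamma;H)$. Conversely, for every $\varphi\in W^{1,2}(\Gamma;H_0)$ there is a process (3.1) in a separable Hilbert space such that*
$$\|\bar x(\gamma)-\bar x(\gamma')\|\ge\|\varphi(\gamma)-\varphi(\gamma')\|,\quad\forall\gamma,\gamma'\in\Gamma.\tag{3.3}$$
*Hence the maps $T\circ\bar x$, where $\bar x$ is a limit map of (3.1) and $T:H\to H_0$ is nonexpansive, are exactly the elements of $W^{1,2}(\Gamma;H_0)$.*

**Proof.** The first assertion is contained in Theorem 2.4.

For the converse, extend $\|d\varphi/d\gamma\|$ by zero, and let $\mathcal M$ be its uncentered Hardy-Littlewood maximal function. By the maximal theorem [17], $\mathcal M\in L^2(\mathbb R)$. Consider the pair $(J,a)=(\Gamma,1)$, together with all pairs $(J,2^{i+1})$, where $i\ge0$ and $J$ is the closure of a component of $\{\mathcal M>2^i\}\cap\operatorname{int}\Gamma$. Writing $|\cdot|$ for Lebesgue measure of sets, we have
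$$\sum_{(J,a)}a^2|J|\le1+\sum_{i\ge0}4^{i+1}|\{\mathcal M>2^i\}|<\infty.$$

Apply Lemma 3.1 with $\lambda=(1-\alpha)/20$ to each pair, and let $H$ be the Hilbert sum of the copies of $\mathbb R^3$. The starting points form an element of $H$. Each function from the lemma lies between $0$ and $5|x|^2$. Summing over the copies therefore gives convex functions $f_1,f_2$ on $H$ with $10$-Lipschitz gradients and common minimizer $0$. By Lemma 1.5, $I-\nabla f_m/20=\operatorname{prox}_{g_m}$ for functions $g_m$ with this common minimizer. Then (3.1) is (3.2), and it acts separately on each copy.

Let $\gamma<\gamma'$, and let $b$ be the mean of $\|d\varphi/d\gamma\|$ over $[\gamma,\gamma']$. If $b\le1$, use the pair $(\Gamma,1)$. Otherwise $2^i<b\le2^{i+1}$ for some $i\ge0$, and $(\gamma,\gamma')\subset\{\mathcal M>2^i\}$. In either case, there is a pair $(J,a)$ with $\gamma,\gamma'\in J$ and $a\ge b$. The third coordinate in that copy gives
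$$\|\bar x(\gamma)-\bar x(\gamma')\|\ge a(\gamma'-\gamma)\ge\|\varphi(\gamma)-\varphi(\gamma')\|.$$

By (3.3) and the Kirszbraun-Valentine theorem, $\bar x(\gamma)\mapsto\varphi(\gamma)$ extends to a nonexpansive map $H\to H_0$. Since nonexpansive maps preserve $W^{1,2}$, the last assertion follows. □

**Remark 3.1.** In particular, neither the Hölder exponent $1/2$ nor the integrability exponent $2$ in Theorem 2.4 can be increased. We do not claim that every element of $W^{1,2}$ is itself a limit map of (3.1).

Next comes the convex feasibility problem, where the dependence on the weights is better still.

**Theorem 3.3.** *In Theorem 1.1, let $A_m=0$ and let $M_m$ be the normal cone operator of a closed convex set $C_m\subset C$, so that $y_n=\sum_m\gamma_mP_{C_m}x_n$. There is a constant $L$, depending only on $\Gamma$, such that*
$$\|x_n(\gamma)-x_n(\gamma')\|\le L\operatorname{dist}(x_0,\mathcal F)\,|\gamma-\gamma'|,\quad\forall n\ge0,\ \gamma,\gamma'\in\Gamma.$$
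*The same bound holds for $\bar x$.*

**Proof.** In the proof of Theorem 2.4 we may now take $\nu=1$, and
$$E_m(x)=\tfrac12\operatorname{dist}(x,C_m)^2=\tfrac12\|G_mx\|^2.$$
By (2.12), $|E(x)-E(x')|\le c\sqrt{\mathcal Q\mathcal R}$. The term containing $E$ in (2.14) can therefore be absorbed into its second line. For $\varepsilon\le\varepsilon_0$, we obtain
$$\|y-y'\|^2\le\|x-x'\|^2+c\varepsilon^2\mathcal R.$$
Summation with (2.15) proves the bound for these $\varepsilon$. For $\varepsilon>\varepsilon_0$, use $\|x_n(\gamma)-x_n(\gamma')\|\le2d_0$. Weak lower semicontinuity gives the bound for $\bar x$. □

Lastly, variational inequalities, common fixed point problems and equilibrium problems impose no restriction beyond admissibility.

**Theorem 3.4.** *Let $\alpha\in(0,1)$ and $r>0$. Every admissible pair is the pair $(\bar x,\bar\rho)$ of a process*
$$x_{n+1}=\alpha x_n+(1-\alpha)\sum_{m=1}^K\gamma_mT_mx_n$$
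*in a larger Hilbert space $H$, where the $T_m$ have a common fixed point and each $T_m$ has all of the following forms:*

(a) *$T_m=I-rB_m$, where $B_m:H\to H$ is $2r$-inverse strongly monotone;*

(b) *$T_m=\frac12(I+S_m)$, where $S_m:H\to H$ is nonexpansive;*

(c) *$T_mx$ is the unique $z\in H$ such that*
$$F_m(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in H,$$
*where $F_m$ is continuous, affine in its second variable, zero on the diagonal, and satisfies $F_m(z,y)+F_m(y,z)\le0$.*

**Proof.** Apply Theorem 2.1(b) with $\mu=2/(1-\alpha)$. Put $G_m=A_m/(1-\alpha)$ and $T_m=I-G_m$. The process is then (2.1), and $G_m$ is $2$-inverse strongly monotone. This gives (a) and (b).

Since $G_m$ is $\frac12$-Lipschitz, $T_m$ is a bijection with Lipschitz inverse. Moreover,
$$\langle G_mx-G_my,T_mx-T_my\rangle\ge0,$$
so $T_m^{-1}-I$ is monotone. Then $F_m(z,y)=r^{-1}\langle T_m^{-1}z-z,y-z\rangle$ satisfies (c). □

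**Remark 3.2.** For $K=2$, these are the processes of [1, Theorems 3.3, 3.4 and 3.7] with $C=H$, $S=I$ and constant parameters. Corollaries 2.2 and 2.3 therefore hold for each of those three algorithms separately.
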